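\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Failure and Convergence of Ellipsoid Localization\\ for Monotone Residual Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ellipsoid method shrinks the volume of a region containing a zero of a monotone map, but its known guarantees for such maps rely on averaging or on auxiliary evaluations. Li and Yuan use the plain method on a planar system that encodes a quasi-Newton proximal step, and protect it with an $\cO(\log^2(1/\epsilon))$ fallback. We ask whether the centers of the ellipsoids solve a monotone equation on their own.

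They can fail. For every deterministic affine-equivariant update, in every dimension $n\ge2$, we give an explicit monotone Lipschitz map on which the residual stays bounded away from zero. In the plane this map comes from a scaled $\ell_1$ proximal step. The planar failure is fragile: after an arbitrarily small random perturbation of the classical update, the centers reach residual $\epsilon$ in $\cO(\log(1/\epsilon))$ expected steps for every monotone Lipschitz map. Under an error bound the diameters also decay geometrically. Finally, in every dimension there is a deterministic update whose centers converge linearly on every solvable unconstrained bilinear game.
\end{abstract}

\noindent\textbf{AMS classification.} 90C33, 90C25, 47H05, 65K15

\section{Introduction}

Our subject is the monotone equation
\begin{equation}\label{eq:problem}
 T(z)=0,\qquad z\in\R^n,
\end{equation}
where $T:\R^n\to\R^n$ is $L$-Lipschitz and $\langle T(z)-T(z'),z-z'\rangle\ge0$ for all $z,z'$. An ellipsoid $E_0$ containing a solution $z^*$ is given.

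Equation~\eqref{eq:problem} includes smooth convex--concave saddle problems. Low-dimensional instances occur inside proximal quasi-Newton methods~\cite{BFO}. In particular, the Decomposed Bilevel Search (DBS) of Li and Yuan~\cite{LY} reduces a proximal step in a zero-memory Broyden metric to an instance with $n=2$.

The ellipsoid method~\cite{BGT} applies to~\eqref{eq:problem} because $\langle T(c),z^*-c\rangle\le0$ for every $c$. It evaluates $T$ at the center, discards half of the ellipsoid, and encloses the rest in an ellipsoid of smaller volume. For convex minimization, small volume forces some center to be nearly optimal. For~\eqref{eq:problem} the ellipsoids may become long and thin, and volume alone says nothing about $\|T(c)\|$.

Li and Yuan meet exactly this difficulty. Their Algorithm~1 is the plain planar method, stopped when the residual or the diameter is small. Since volume controls neither test \cite[Remark~3.6]{LY}, they add a nested bisection with $\cO(\log^2(1/\epsilon))$ evaluations. Their single-logarithm bound is conditional on geometric decay of the diameters \cite[Proposition~3.5]{LY}. This leaves a basic question: \emph{does the ellipsoid iteration solve a monotone equation by itself?}

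Earlier guarantees strengthen the assumption or change the method. L\"uthi~\cite{Luthi} uses strong monotonicity, and Magnanti and Perakis~\cite{MP} use cocoercivity. For merely monotone maps, Nemirovski, Onn and Rothblum~\cite{NOR} and Rodomanov and Nesterov~\cite{RN} return a weighted average of past centers. Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ} cut after an extragradient step, and Soleymani, Farina and Jaillet~\cite{SFJ} use resolvents. Thus logarithmic dependence on $\epsilon$ is already available from other algorithms. The closest result on the plain iteration is \cite[Section~6.3]{AFSZ}, a computed finite run on which it fails. The map there is required to be Lipschitz and to satisfy Minty's condition, which is weaker than monotonicity. We know of no earlier monotone counterexample, and of no convergence theorem for the centers under monotonicity and Lipschitz continuity alone.

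We prove three results.
\begin{itemize}
\item Every deterministic affine-equivariant update fails, in every dimension $n\ge2$, on a piecewise affine monotone map (Theorem~\ref{th:fail}). For the classical planar update the map is the DBS residual of an $\ell_1$ proximal step in three variables, and Algorithm~1 of~\cite{LY} never stops.
\item In the plane, an arbitrarily small random displacement of the centers restores convergence for all monotone Lipschitz maps (Theorem~\ref{th:plane}). The method uses only the direction of $T$ at the center and does not need $L$. For DBS this establishes the diameter hypothesis of~\cite{LY} almost surely.
\item In every dimension, a deterministic update with a short step has linearly convergent centers on all skew-symmetric affine systems (Theorem~\ref{th:skew}). So rotation, the usual obstacle for explicit methods, does not by itself cause failure.
\end{itemize}

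Section~\ref{sec:prelim} collects notation and two lemmas. Sections~\ref{sec:fail}, \ref{sec:plane} and~\ref{sec:skew} prove the three results in turn. Section~\ref{sec:concl} states what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_H^2=z^\top Hz$. An ellipsoid is a set $E=\{c+Aw:\|w\|\le1\}$ with $\det A>0$. It has center $c$ and shape matrix $Q=AA^\top$. Along a run, $g_k=T(c_k)$ and $R_k$ is the largest semiaxis of $E_k$. A run stops if $g_k=0$.

An \emph{update rule} assigns a new ellipsoid to $E$ and a halfspace $\{z:\langle g,z-c\rangle\le0\}$. Suppose it commutes with invertible affine maps. It is then determined by its value on a half-ball, and this value inherits the symmetries of the half-ball. Hence
\begin{equation}\label{eq:rule}
 c^+=c-s\frac{Qg}{\|g\|_Q},\qquad
 Q^+=\beta^2Q-(\beta^2-\alpha^2)\frac{Qgg^\top Q}{\|g\|_Q^2}
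\end{equation}
for constants $s\in\R$ and $\alpha,\beta>0$. With the normalized cut $p=A^\top g/\|A^\top g\|$, this reads
\[
 c^+=c-sAp,\qquad A^+=A\bigl(\alpha pp^\top+\beta(I-pp^\top)\bigr).
\]
We call the rule \emph{admissible} if $E^+$ contains the retained half of $E$ and $\alpha\beta^{n-1}<1$. Containment of the equator and the pole gives $s^2/\alpha^2+1/\beta^2\le1$ and $|1-s|\le\alpha$. For $n\ge2$ an admissible rule therefore satisfies
\begin{equation}\label{eq:adm}
 0<s<\alpha<1<\beta,\qquad \alpha\beta<1 .
\end{equation}
The \emph{classical} planar rule, which minimizes area, is $(s,\alpha,\beta)=(1/3,2/3,2/\sqrt3)$.

We say that $T$ has an \emph{error bound} with modulus $\sigma>0$ if $\|T(z)\|\ge\sigma\|z-z^*\|$ for all $z$.

The first lemma says that $T$ is almost affine on a segment along which monotonicity is almost tight. Its proof uses the transportation formula of~\cite{BSS} for two points.

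\begin{lemma}[Almost affine segments]\label{lem:flat}
Let $\Gamma=\langle T(z)-T(z'),z-z'\rangle$ and $t\in[0,1]$. Put $\bar z=tz+(1-t)z'$ and $\bar g=tT(z)+(1-t)T(z')$. Then $\|T(\bar z)-\bar g\|\le\sqrt{L\Gamma}$.
\end{lemma}
\begin{proof}
Average the monotonicity inequalities for $(y,z)$ and $(y,z')$ with weights $t$ and $1-t$. This gives $\langle T(y)-\bar g,y-\bar z\rangle\ge-t(1-t)\Gamma\ge-\Gamma/4$. Take $y=\bar z-e/(2L)$ with $e=T(\bar z)-\bar g$. By Lipschitz continuity the left side is at most $-\|e\|^2/(4L)$.
\end{proof}

\noindent\textbf{The DBS residual.}
Let $h$ be proper, closed and convex on $\R^d$, with the stepsize absorbed into $h$. Let $X=D+uv^\top$ be nonsingular, with $D\succ0$ diagonal. Put $\bar u=D^{-1}u$ and $\chi=1+v^\top\bar u\ne0$. For an input $x\in\R^d$, the system of \cite[Section~3.1]{LY} is
\begin{equation}\label{eq:dbs}
\begin{aligned}
 \zeta(t,\xi)&=\prox_{h\circ D}(x+t\bar u-\xi v)-t\bar u,\\
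 \mathcal T(t,\xi)&=\bigl(\bar u^\top(x-\zeta)-\chi\xi,\;t-v^\top\zeta\bigr).
\end{aligned}
\end{equation}
It has a unique zero $(t^*,\xi^*)$, at which $\zeta$ equals $\zeta^*=\prox_{h\circ X}(x)$ \cite[Lemma~3.1]{LY}. The following properties are essentially contained in~\cite{LY}.

\begin{lemma}[Regularity of the DBS residual]\label{lem:dbs}
The map $\mathcal T$ is monotone and Lipschitz and has an error bound. Both $L$ and $1/\sigma$ are bounded by polynomials in $\|\bar u\|$, $\|v\|$ and $1/|\chi|$.
\end{lemma}
\begin{proof}
The Lipschitz bound follows from nonexpansiveness of the proximal map. The vector $y=x-\zeta-\xi v$ is a subgradient of $h\circ D$ at $q=\zeta+t\bar u$. For differences between two arguments, expansion gives
\begin{equation}\label{eq:gap}
 \langle\Delta\mathcal T,(\Delta t,\Delta\xi)\rangle
 =\|\Delta\zeta\|^2+\langle\Delta y,\Delta q\rangle\ge\|\Delta\zeta\|^2 .
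\end{equation}
Next let $\bar\zeta=\zeta+\mathcal T_2\bar u/\chi$, so that $X\bar\zeta=Dq$. The $1$-strongly convex function $\frac12\|\cdot-x\|^2+h(X\cdot)$ has at $\bar\zeta$ the subgradient
\[
 \bar\zeta-x+(I+v\bar u^\top)y=\mathcal T_1v+\mathcal T_2\bar u/\chi .
\]
Hence $\|\zeta-\zeta^*\|\le\|v\||\mathcal T_1|+2\|\bar u\||\mathcal T_2|/|\chi|$. The error bound follows from $t-t^*=\mathcal T_2+v^\top(\zeta-\zeta^*)$ and $\chi(\xi-\xi^*)=-\mathcal T_1-\bar u^\top(\zeta-\zeta^*)$.
\end{proof}

\section{Failure of Deterministic Localization}\label{sec:fail}

We construct a sequence of ellipses that lose area while keeping their length. We then find a proximal problem that produces the required cuts.

\subsection{A self-similar sequence of ellipses}

Fix parameters satisfying~\eqref{eq:adm}, and set
\begin{equation}\label{eq:chi}
 \mu=\alpha\beta,\qquad P=\operatorname{diag}(-\mu,-1),\qquad
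 \chi=\frac{2(\beta^2-\mu^2)}{\mu(1+\mu)(\beta^2-1)}>1 .
\end{equation}

\begin{lemma}[Self-similar ellipse]\label{lem:orbit}
There is an ellipse $E_0$ with center $c_0=(1,-1)$ and with the origin in its interior such that the update~\eqref{eq:rule} with $g=(\chi,1)$ returns $PE_0$.
\end{lemma}
\begin{proof}
Let $e=c_0-Pc_0=(1+\mu,-2)$, and define the shape matrix by
\[
 Q_{ij}=\frac{\beta^2-\alpha^2}{s^2}\,\frac{e_ie_j}{\beta^2-P_{ii}P_{jj}} .
\]
This is a positive multiple of $\sum_{k\ge0}\beta^{-2k}P^kee^\top P^k$, so $Q\succ0$. It satisfies
\begin{equation}\label{eq:stein}
 PQP=\beta^2Q-(\beta^2-\alpha^2)s^{-2}ee^\top .
\end{equation}
Taking determinants and using $\det P=\alpha\beta$ gives $e^\top Q^{-1}e=s^2$. Direct inversion shows that $Q^{-1}e$ is a positive multiple of
\[
 \Bigl(\frac1{(1+\mu)(\beta^2-1)},\ \frac{\mu}{2(\beta^2-\mu^2)}\Bigr),
\]
and hence of $g$. Thus $sQg/\|g\|_Q=e$. By~\eqref{eq:stein}, the update gives $c^+=Pc_0$ and $Q^+=PQP$.

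It remains to locate the origin. We have $c_0=((2+\mu)e+Pe)/(2+2\mu)$. By~\eqref{eq:stein}, $P$ has operator norm at most $\beta$ for $\|\cdot\|_{Q^{-1}}$. Since $s<\alpha<1$,
\[
 \|c_0\|_{Q^{-1}}\le\frac{s(2+\mu+\beta)}{2+2\mu}
 <\frac{\alpha(2+\mu)+\mu}{2+2\mu}<1 .\qedhere
\]
\end{proof}

\subsection{Realization by a scaled proximal step}

\begin{theorem}[Failure of every admissible rule]\label{th:fail}
For every $n\ge2$ and every admissible rule there are a piecewise affine, monotone, Lipschitz map $T$ with an error bound and an ellipsoid $E_0$ with $z^*$ in its interior such that
\[
 \|T(c_k)\|\ge1,\qquad \|c_k-z^*\|\ge1\qquad\text{for all }k\ge0 .
\]
For $n=2$, $T$ is the DBS residual~\eqref{eq:dbs} with
\[
 d=3,\quad h=\|\cdot\|_1,\quad D=I,\quad x=0,\quad u=(\chi-1,0,0),\quad v=(1,1,1).
\]
\end{theorem}
\begin{proof}
Let $n=2$ and take $\chi$ from~\eqref{eq:chi}, so that $1+v^\top u=\chi$. The map $\mathcal T$ is piecewise affine and odd, so $z^*=0$. Lemma~\ref{lem:dbs} gives its other properties.

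For $t\ge0$, soft thresholding sends $tu+v$ to $tu$. Hence $\zeta(t,-1)=0$ and $\mathcal T(t,-1)=(\chi,t)$. At $P^kc_0=(-1)^k(\mu^k,-1)$ we obtain
\[
 \mathcal T(P^kc_0)=(-1)^k(\chi,\mu^k)=\mu^kP^{-k}(\chi,1).
\]
The halfspace at $P^kc_0$ is therefore the image under $P^k$ of the halfspace in Lemma~\ref{lem:orbit}. Equivariance and induction give $E_k=P^kE_0$, and both bounds follow.

For $n>2$, use the map $(z,z')\mapsto(\mathcal T(z),z')$, the center $(c_0,0)$ and the shape matrix $\operatorname{diag}(Q,I)$. The update preserves this block structure and acts on the first block as before.
\end{proof}

\begin{remark}[Consequence for DBS]
For the classical rule, $\chi=30/(4+3\sqrt3)\approx3.26$. The factor $I+uv^\top$ is the one that \cite[Section~3.4]{LY} builds from the curvature pair $(y+u,y)$, where $y=(0,\frac12,\frac12)$. Its Broyden parameter is $\frac12+\frac1{\chi-1}\approx0.94$, so it belongs to the convex class. Algorithm~1 of~\cite{LY} allows any initial ellipse that contains its search rectangle. Here that rectangle shrinks to the origin as the supplied lower bound on $h$ tends to $0$, so the specially chosen $E_0$ is allowed. With tolerances below $1$, neither stopping test is ever met.

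What fails is the convergence of $(t,\xi)$, and with it the two tests. The auxiliary vector $\zeta$ is exact along this run. In general~\eqref{eq:gap} gives the computable bound $\|\zeta(c_k)-\zeta^*\|^2\le\|g_k\|_{Q_k}$, which could serve as a third test. A general monotone equation has no such auxiliary vector.
\end{remark}

\section{Perturbed Localization in the Plane}\label{sec:plane}

Throughout this section $n=2$, $z^*=0$, and $J(x,y)=(-y,x)$. Algorithm~\ref{alg} adds a small random displacement to the classical update.

\begin{algorithm}[ht]
\caption{Perturbed ellipse localization}\label{alg}
\begin{algorithmic}[1]
\Require An ellipse $E_0$ containing a zero of $T$, and a perturbation size $\gamma>0$.
\For{$k=0,1,\ldots$}
\State Evaluate $g_k=T(c_k)$, and stop if $g_k=0$.
\State Apply the classical rule to $(E_k,g_k)$, obtaining $(c',A')$.
\State Draw $\psi$ uniformly from the unit disk.
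\State Set $c_{k+1}=c'+\gamma A'\psi$ and $A_{k+1}=(1+\gamma)A'$.
\EndFor
\end{algorithmic}
\end{algorithm}

The new ellipse contains the classical one, so $0\in E_k$ for all $k$. We take $\gamma\le0.01$. Then $D_k=\det A_k$ satisfies $D_k=\mu^kD_0$ with $0.76\le\mu\le0.8$, and the width in any fixed direction at most doubles in one step.

Randomness enters through one fact. Fix a unit direction, let $x_k$ be the coordinate of $c_k$ along it, and let $a_k$ be the half-width of $E_k$ along it. The number $a_k$ is known before $c_k$ is drawn, and a coordinate of $\psi$ has density at most $2/\pi$. Hence for $k\ge1$,
\begin{equation}\label{eq:density}
 \text{given the past, $x_k$ has density at most }1/(\gamma a_k).
\end{equation}

The analysis shows that a thin ellipse receives three kinds of cuts. Some shorten it directly, and some agree with the cuts of a pure rotation. One Lyapunov function decreases under both. Cuts of the third kind drive the example of Section~\ref{sec:fail}. After the perturbation, they can recur often only if the centers move inward.

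\subsection{A Lyapunov function for two kinds of cuts}

For an ellipse containing $0$, put $w=A^{-1}c$, $\rho=\|w\|\le1$ and $\hat w=w/\rho$. Put $f=A^\top e_1$, so that $a=\|f\|$ is the half-width along $e_1$. For an orientation $\varsigma\in\{\pm1\}$ define
\[
 f_1=\langle f,\hat w\rangle,\qquad f_2=\langle f,\varsigma J\hat w\rangle,\qquad
 V=f_1^2+\tfrac23f_2^2-\tfrac12\rho^2f_1f_2 ,
\]
with $V=a^2$ if $w=0$. These quantities do not depend on the choice of $A$. The eigenvalues of the quadratic form lie between $(10-\sqrt{13})/12$ and $(10+\sqrt{13})/12$, so
\begin{equation}\label{eq:Vbounds}
 0.53\,a^2\le V\le1.14\,a^2 .
\end{equation}
In particular, every step satisfies $V^+\le e^3V$.

\begin{lemma}[Common descent]\label{lem:descent}
There are absolute constants $\theta,\kappa\in(0,1)$ and $\gamma_0\in(0,0.01]$ with the following property. If $0\le\gamma\le\gamma_0$, a step of Algorithm~\ref{alg} satisfies $V^+\le e^{-\kappa}V$ whenever
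\[
 \text{\rm(i)}\ \ |\langle p,Jf\rangle|\le\theta a
 \qquad\text{or}\qquad
 \text{\rm(ii)}\ \ w\ne0\ \text{ and }\ \|p-\varsigma J\hat w\|\le\theta .
\]
\end{lemma}
\begin{proof}
First let $\theta=\gamma=0$. In case (i), $a^+=2a/3$, so~\eqref{eq:Vbounds} gives $V^+\le0.96V$. This argument uses only $a^+/a$, and so it survives small $\theta$ and $\gamma$.

In case (ii), use the orthonormal basis $(\hat w,p)$. In it, $w^+=(\sqrt3\rho/2,-1/2)$ and $f^+=(2f_1/\sqrt3,2f_2/3)$. With $r=\sqrt3\rho\in[0,\sqrt3]$ we get
\[
 (\rho^+)^2=\frac{1+r^2}4,\qquad
 \rho^+f_1^+=\rho f_1-\frac{f_2}3,\qquad
 \rho^+f_2^+=\frac{f_1+\rho f_2}{\sqrt3}.
\]
Substitute into $V=\frac23a^2+\frac13f_1^2-\frac12\rho^2f_1f_2$. The result is $V-V^+=q_1f_1^2+q_2f_2^2+q_3f_1f_2$, where
\[
 q_1=\frac{2+3r(1-r)^2}{18(1+r^2)},\qquad
 q_2=\frac{12-3r+20r^2-3r^3}{54(1+r^2)},
\]
\[
 q_3=\frac{8r}{9\sqrt3(1+r^2)}-\frac{(\sqrt3-1)r^2}{6\sqrt3}-\frac1{6\sqrt3}.
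\]
Clearly $q_1\ge1/36$. Since $3r^3\le5.2r^2$ and $1.2-3r+4r^2>0$, we have $q_2\ge1/5$. In $q_3$ the first term dominates the second, so $q_3>-0.1$. Bounding $r/(1+r^2)$ by $2/5$ for $r\le1/2$, and by $1/2$ for $r\ge1/2$, gives $q_3<0.145$. Therefore $q_3^2<1/45\le4q_1q_2$, and $V^+<V$.

The ratio $V^+/V$ is a function of $(\rho,\hat w,f/a,\psi)$, which ranges over a compact set, and of $(p,\gamma)$. It is continuous near $p=\varsigma J\hat w$, $\gamma=0$, because $\rho^+\ge1/2$ there. The decrease is thus uniform and persists for small $\theta$ and $\gamma$.
\end{proof}

For $T=\pm J$ every cut is of type (ii), since $A^\top JA=(\det A)J$. The unperturbed classical method therefore converges linearly on planar rotations.

\subsection{Thin ellipses become shorter}

From now on $\gamma\in(0,\gamma_0]$ is fixed.

\begin{lemma}[Progress in a bounded window]\label{lem:window}
There are an integer $K\ge1$ and a number $\Lambda\ge2^{K+2}$, depending only on $\gamma$, with the following property. Let $E_0\ni0$ have semiaxes $a_0\ge\Lambda^2b_0$. Let $a_k$ be the half-width of $E_k$ along the major axis of $E_0$. Then the event
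\[
 \mathcal F=\bigl\{a_k>a_0/4\ \text{ and }\ \|g_k\|>\Lambda L\sqrt{a_0b_0}\ \text{ for all }1\le k\le K\bigr\}
\]
has probability at most $1/(200K)$.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ and then an integer $m\ge1$ such that
\begin{equation}\label{eq:choices}
 1+10e^4\eta/\gamma\le e^{\kappa/2},\qquad 0.8^m\le\theta^2\eta^3/4 .
\end{equation}
We choose $K$ at the end of the proof, and $\Lambda$ after $K$. Constants in $\cO(\cdot)$ may depend on $\eta$ and $K$, but not on $\Lambda$, $T$ or $E_0$.

Rotate and rescale so that the major axis is $e_1$, $a_0=1$ and $L=1$. Write $b_0=\delta^2$, so that $\delta\le1/\Lambda$. Take $A_k$ lower triangular with positive diagonal $(a_k,b_k)$, and write $c_k=(x_k,y_k)$. For $k\le K$ we have $|x_k|\le a_k\le2^K$ and $D_k=a_kb_k=\mu^k\delta^2$. The second row of $A_k$ and the number $y_k$ are $\cO(\delta^2)$.

If $x_k\ne0$, set $\omega_k=g_{k,2}/x_k$ and $\Gamma_k=\langle g_k,c_k\rangle\ge0$. Then
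\begin{equation}\label{eq:split}
 g_k=\omega_kJc_k+\frac{\Gamma_k}{x_k}e_1,\qquad
 A_k^\top g_k=\omega_kD_kJw_k+\frac{a_k\Gamma_k}{x_k}e_1 .
\end{equation}

\medskip\noindent\textbf{Step 1: classification.}
We label the steps $k=1,\dots,K$ in order, using the first label that applies.
\begin{itemize}
\item Step $k$ is \emph{unlucky} if $|x_k|<\eta a_k$, or if $|x_k-x_j|\le2\eta a_k$ for one of the following indices $j$, when it exists: the last earlier mixed step with $j\equiv k\pmod m$ and $x_j>0$, or the last such step with $x_j<0$.
\item It is \emph{axial} if $|p_{k,2}|\le\theta$.
\item It is \emph{rotational} if $\Gamma_k\le\frac12\theta\eta^2|\omega_k|D_k$.
\item Otherwise it is \emph{mixed}.
\end{itemize}
Rotational and mixed steps are called \emph{regular}. Let $U_k$ and $N_k$ count the unlucky and the mixed steps among $1,\dots,k-1$.

By~\eqref{eq:density}, each step is unlucky with conditional probability at most $10\eta/\gamma$. By~\eqref{eq:choices}, $\exp(4U_k-\kappa(k-1)/2)$ is a supermartingale starting at $1$. The maximal inequality for nonnegative supermartingales gives
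\begin{equation}\label{eq:Z}
 \Pr(Z\ge t)\le e^{-t},\qquad Z=\max_{1\le k\le K}\bigl(4U_k-\kappa(k-1)/2\bigr)\ge0 .
\end{equation}
The remaining steps are deterministic and take place on $\mathcal F$.

\medskip\noindent\textbf{Step 2: all regular steps rotate at nearly the same rate.}
At a regular step, $\|A_k^\top g_k\|\le b_k|g_{k,2}|/\theta$. The first component of this bound gives $|g_{k,1}|=\cO(\delta^2)|g_{k,2}|$. Also $\Gamma_k=\langle A_k^\top g_k,w_k\rangle$ and $\|g_k\|>\Lambda\delta$. For large $\Lambda$ it follows that
\begin{equation}\label{eq:regular}
 \Gamma_k\le|\omega_k|D_k/\theta,\qquad |\omega_k|\ge2^{-K-1}\Lambda\delta .
\end{equation}

Let $j$ and $k$ be regular. The points $0,c_j,c_k$ have the form $(\cO(1),\cO(\delta^2))$, and their images under $T$ have the form $(\cO(\delta^2),\cO(1))$. So the quantity $\Gamma$ of Lemma~\ref{lem:flat} is $\cO(\delta^2)$ for any two of them. The point with the middle abscissa lies within $\cO(\delta^2)$ of the point with the same abscissa on the segment joining the other two. By Lemma~\ref{lem:flat}, the triangle with vertices $(0,0)$, $(x_j,g_{j,2})$, $(x_k,g_{k,2})$ has area $\cO(\delta)$. This area is $\frac12|x_jx_k||\omega_j-\omega_k|$, and $|x_j|,|x_k|\ge\eta/4$. Hence
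\begin{equation}\label{eq:omega}
 \omega_j-\omega_k=\cO(\delta),\qquad \omega_k/\omega_j=1+\cO(1/\Lambda).
\end{equation}
For large $\Lambda$, all regular $\omega_k$ thus have one sign $\varsigma$. We use this sign in $V$, choosing it arbitrarily if there is no regular step.

At a rotational step, $\|w_k\|\ge|x_k|/a_k\ge\eta$. The last term of $A_k^\top g_k$ in~\eqref{eq:split} is then at most $\theta/2$ times the first in norm, so $\|p_k-\varsigma J\hat w_k\|\le\theta$. Thus Lemma~\ref{lem:descent} applies to all axial and rotational steps. Every other step raises $\ln V$ by at most $3\le4-\kappa$. With~\eqref{eq:Vbounds} and $a_1\le2$, we obtain
\begin{equation}\label{eq:drift}
 2\ln a_k\le3+Z+4N_k-\kappa(k-1)/2,\qquad1\le k\le K .
\end{equation}

\medskip\noindent\textbf{Step 3: mixed steps move inward.}
Divide the mixed steps into at most $2m$ classes, according to $k\bmod m$ and the sign of $x_k$. Let $j<k$ be consecutive members of a class, and put $t=x_k/x_j>0$. By~\eqref{eq:split} and monotonicity,
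\[
 0\le\langle g_j-g_k,c_j-c_k\rangle
 =(1-t)\Gamma_j+(1-1/t)\Gamma_k-(\omega_j-\omega_k)\langle Jc_j,c_k\rangle .
\]
Since $\langle Jc_j,c_k\rangle=\cO(\delta^2)$, this gives $(t-1)\Gamma_j\le\Gamma_k+\cO(\delta^3)$. Divide by $\Gamma_j>\frac12\theta\eta^2|\omega_j|D_j$. By~\eqref{eq:choices}, \eqref{eq:regular}, \eqref{eq:omega} and $k\ge j+m$,
\[
 t-1\le\frac{2\mu^m}{\theta^2\eta^2}+\cO(1/\Lambda)\le\eta
\]
for large $\Lambda$. Step $k$ is not unlucky, so $|1-1/t|>2\eta$. The two inequalities force
\begin{equation}\label{eq:inward}
 |x_j|>(1+2\eta)|x_k| .
\end{equation}

\medskip\noindent\textbf{Step 4: counting.}
Order the nonempty classes by their first members, and let $n_i$ be the size of class $i$. At its first member $k$ we have $N_k\le n_1+\dots+n_{i-1}$ and $|x_k|\le a_k$. All of its members satisfy $|x|\ge\eta/4$. By~\eqref{eq:drift} and~\eqref{eq:inward},
\[
 (n_i-1)\ln(1+2\eta)\le\ln(4/\eta)+\tfrac12(3+Z)+2(n_1+\dots+n_{i-1}).
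\]
Induction over $i\le2m$ gives $N_K\le C_1(1+Z)$, where $C_1$ depends only on $\eta$ and $m$. Now~\eqref{eq:drift} at $k=K$ and $a_K>1/4$ give $K\le C_2(1+Z)$, where $C_2$ does not depend on $K$ or $\Lambda$. By~\eqref{eq:Z}, $\Pr(\mathcal F)\le e^{1-K/C_2}$. Choose $K$ so that this is at most $1/(200K)$, and then choose $\Lambda$ as required above.
\end{proof}

\subsection{Linear convergence and computational cost}

\begin{theorem}[Convergence of perturbed localization]\label{th:plane}
For every $\gamma\in(0,\gamma_0]$ there is a constant $C=C(\gamma)$ such that Algorithm~\ref{alg} has the following properties for every monotone $L$-Lipschitz map $T:\R^2\to\R^2$ with a zero in $E_0$.
\begin{itemize}
\item[\rm(a)] For every $\epsilon>0$,
\[
 \mathbb E\,\min\{k:\|T(c_k)\|\le\epsilon\}\le C\log(2+LR_0/\epsilon).
\]
\item[\rm(b)] If $T$ has an error bound with modulus $\sigma$, then for every $k$,
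\[
 \Pr\bigl(\diam E_k>(L/\sigma)R_0e^{-k/C}\bigr)\le Ce^{-k/C}.
\]
In particular, the diameters and the errors $\|c_k-z^*\|$ decay geometrically almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $g_0\ne0$. A \emph{window} starts at an ellipse with $R\ge\Lambda\sqrt D$, to which Lemma~\ref{lem:window} applies. In the notation of that lemma, it ends at the first $k\le K$ with $a_k\le a_0/4$, and is then called \emph{successful}. Otherwise it ends after $K$ steps. A successful window halves $R$, because $R_k\le a_k+2^Kb_0\le a_0/2$.

In both parts we split the run into stages of at most $K$ steps and track a quantity $Y\ge0$. Each stage will satisfy $Y^+\le2^KY$ always, and $Y^+\le\sqrt{0.8}\,Y$ with conditional probability at least $1-1/(100K)$. It follows that
\begin{equation}\label{eq:contract}
 \mathbb E\bigl[(Y^+)^{1/K}\mid\text{past}\bigr]
 \le\Bigl(0.8^{1/(2K)}+\frac1{50K}\Bigr)Y^{1/K}\le qY^{1/K},\qquad q=1-\frac1{20K}.
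\end{equation}

(a) After $k_1=\cO(\log(2+LR_0/\epsilon))$ steps, $\Lambda L\sqrt{D_k}\le\epsilon$ holds permanently, and $R_{k_1}\le2^{k_1}R_0$. From then on, let $Y=R$ until a residual of at most $\epsilon$ has been seen, and let $Y=0$ afterwards. While $Y>0$ we have $R\ge\|c\|>\epsilon/L\ge\Lambda\sqrt D$, so the stages can be windows. Lemma~\ref{lem:window} gives~\eqref{eq:contract}. By Markov's inequality, $Y>0$ after $i$ windows with probability at most $q^i(2^{k_1}LR_0/\epsilon)^{1/K}$. Summing the minimum of this bound and $1$ over $i$ proves (a).

(b) The zero is unique, so by~\eqref{eq:density} the run almost surely does not stop. Put
\[
 B=6400K^2\Lambda L/(\sigma\gamma),\qquad Y=\max\{R,B\sqrt D\}.
\]
If $R\le B\sqrt D/4$, the stage is a single step, and $Y^+=\sqrt\mu\,Y$. Otherwise the stage is a window, and success gives $Y^+\le\sqrt\mu\,Y$.

A window can fail only on $\mathcal F$, or if some $1\le k\le K$ has $a_k>a_0/4$ and $|x_k|\le\|g_k\|/\sigma\le\Lambda(L/\sigma)\sqrt{a_0b_0}$. By~\eqref{eq:density}, the second event has probability at most $32K\Lambda L/(\sigma\gamma B)=1/(200K)$. So~\eqref{eq:contract} holds.

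Iteration $k$ belongs to a stage with index $i\ge k/K-1$, and $R_k$ is at most $2^K$ times the value of $Y$ at the start of that stage. Hence
\[
 \mathbb E\,R_k^{1/K}\le2(BR_0)^{1/K}\sum_{i\ge k/K-1}q^i .
\]
Markov's inequality gives the tail bound, and the Borel--Cantelli lemma gives the last assertion.
\end{proof}

\begin{corollary}[DBS without a fallback]
Use the update of Algorithm~\ref{alg} in Algorithm~1 of~\cite{LY}, and let $T_p$ be the cost of one diagonal-metric proximal evaluation. For every proper closed convex $h$, every nonsingular factor $D+uv^\top$ and fixed problem data, the algorithm with tolerances $\epsilon$ stops after $\cO((d+T_p)\log(1/\epsilon))$ expected work. If the run is continued, the diameters decay geometrically almost surely.
\end{corollary}
\begin{proof}
Each step costs $\cO(d+T_p)$. Apply Lemma~\ref{lem:dbs} and Theorem~\ref{th:plane}.
\end{proof}

\section{Bilinear Systems in Arbitrary Dimension}\label{sec:skew}

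Now let $T(z)=Mz+b$ with $M^\top=-M$. This class contains all unconstrained bilinear games. For a fixed $H\succ0$, every nonzero step $c^+=c-\nu H^{-1}T(c)$ increases $\|c-z^*\|_H$. We show that the changing metric of an ellipsoid method can overcome this effect without randomization.

\subsection{A short-step rule}

For a small absolute constant $c_*>0$, set
\begin{equation}\label{eq:short}
 \delta=\frac{c_*}{n^3},\quad \tau=\frac\delta{8n},\qquad
 s^2=\frac\tau{1+\delta},\quad \alpha^2=\frac{1+\tau}{1+\delta},\quad \beta^2=1+\tau .
\end{equation}
Put $\vartheta=\delta/\sqrt\tau=\sqrt{8c_*}/n$, so that $\sqrt\delta\le\vartheta\le1/2$. This rule is admissible. Indeed $(1+\tau)^n<1+\delta$. Moreover, if $\|w\|\le1$ and $t=p^\top w\in[-1,0]$, then
\[
 (1+\delta)(t+s)^2+\|w\|^2-t^2\le1+\tau+t\bigl(\delta t+2(1+\delta)s\bigr)\le1+\tau ,
\]
which is the required containment.

Let $z^*$ be the zero nearest to $c_0$ in the norm $\|\cdot\|_{Q_0^{-1}}$. It lies in $E_0$. Translate so that $z^*=0$, and assume $c_0\ne0$. Define
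\[
 H_k=\beta^{2k}Q_k^{-1},\qquad S_k=H_k^{-1}M,\qquad
 \phi_k=g_k^\top H_k^{-1}g_k=\|S_kc_k\|_{H_k}^2 .
\]
The operator $S_k$ is skew-adjoint for $H_k$, and $\|c_k\|_{H_k}\le\beta^k$. The update~\eqref{eq:rule} becomes
\begin{equation}\label{eq:H}
 H_{k+1}=H_k+\frac\delta{\phi_k}g_kg_k^\top,\qquad
 c_{k+1}=(I-\nu_kS_{k+1})c_k,\qquad
 \nu_k=\beta^k\sqrt{\frac{(1+\delta)\tau}{\phi_k}} .
\end{equation}

Let $\mathcal K=\operatorname{span}\{S_0^jc_0:j\ge0\}$. By the choice of $z^*$, $c_0$ is $H_0$-orthogonal to $\ker S_0$, so $S_0$ is invertible on $\mathcal K$. Induction in~\eqref{eq:H} gives $c_k\in\mathcal K$ and $H_k\mathcal K=M\mathcal K$. The restrictions of the forms $H_k$ and $M$ to $\mathcal K$ therefore obey the same recursion. We may thus work in dimension $N=\dim\mathcal K\le n$, with $M$ invertible and $c_0$ a cyclic vector of $S_0$. In particular, $g_k$ never vanishes.

We have $S_{k+1}c_k=S_kc_k/(1+\delta)$, and the squared $H_{k+1}$-norm of this vector is $\phi_k/(1+\delta)$. Skew-adjointness then gives
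\begin{equation}\label{eq:u}
 \phi_{k+1}=\frac{1+u_k}{1+\delta}\,\phi_k,\qquad
 u_k=\nu_k^2\,\frac{\|S_{k+1}^2c_k\|_{H_{k+1}}^2}{\|S_{k+1}c_k\|_{H_{k+1}}^2}\ge0 .
\end{equation}

\subsection{Decay of the rotation frequencies}

Let $\|S_k\|$ denote the operator norm for $H_k$, which is the largest rotation frequency of $S_k$. It equals the maximum of $y^\top Mz/(\|y\|_{H_k}\|z\|_{H_k})$, so it is nonincreasing. Volume decrease controls only the product of the frequencies. The next lemma controls the largest one, using the fact that explicit steps amplify fast rotations.

\begin{lemma}[Decay of all frequencies]\label{lem:freq}
We have $\|S_k\|\le e^{\cO(\sqrt k)}\beta^k(1+\delta)^{-k/n}$, where the implied constant depends on the instance.
\end{lemma}
\begin{proof}
Since $g_k=Mc_k$ and $c_k^\top g_k=0$, step $k$ increases $-\tr S_k^{-2}=\tr(M^{-1}H_kM^{-\top}H_k)$ by $2\delta\|c_k\|_{H_k}^2/\phi_k$. By the arithmetic--geometric mean inequality, this trace is at least $N|\det S_0|^{-2/N}(1+\delta)^{2k/N}$. Hence
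\begin{equation}\label{eq:minphi}
 \phi_k^{\min}:=\min_{j<k}\phi_j=\cO\bigl(k\beta^{2k}(1+\delta)^{-2k/n}\bigr),
\end{equation}
which is exponentially small.

Consider $\Delta_k=\det[c_k,S_kc_k,\dots,S_k^{N-1}c_k]$, with $\Delta_0\ne0$. The range of $S_{k+1}-S_k$ lies in the span of $S_kc_k$. So for $j\ge1$, the vector $S_{k+1}^jc_k$ equals $S_k^jc_k/(1+\delta)$ modulo $S_kc_k,\dots,S_k^{j-1}c_k$. It follows that
\[
 \Delta_{k+1}=(1+\delta)^{1-N}\det(I-\nu_kS_{k+1})\,\Delta_k .
\]
Skew-adjointness gives $\det(I-\nu_kS_{k+1})\ge1+\nu_k^2\|S_{k+1}\|^2$. Hadamard's inequality in the $H_k$-norm gives $|\Delta_k|=\cO(\beta^{Nk})$. Since $\nu_j^2\ge\tau/\phi_j$ and $\|S_{j+1}\|\ge\|S_k\|$ for $j<k$, we conclude that
\begin{equation}\label{eq:budget}
 \sum_{j<k}\ln\bigl(1+\tau\|S_k\|^2/\phi_j\bigr)=\cO(k).
\end{equation}

Let $j^*$ attain $\phi_k^{\min}$, and put $\ell=\lceil\sqrt k\rceil$. By~\eqref{eq:u}, $\phi_j$ decreases by at most a factor $1+\delta$ per step. So~\eqref{eq:minphi} gives $j^*\ge\ell$ for large $k$, and $\phi_j\le(1+\delta)^\ell\phi_k^{\min}$ for $j^*-\ell<j\le j^*$. Keeping only these $\ell$ terms in~\eqref{eq:budget} gives $\|S_k\|^2\le e^{\cO(\sqrt k)}\phi_k^{\min}$. Now apply~\eqref{eq:minphi}.
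\end{proof}

\subsection{An almost conserved measure of elongation}

Small frequencies still allow the ellipsoid to be long in one direction and very thin in a conjugate direction. To measure this elongation, fix $f\in\R^N$ and define
\[
 G_k=\int_\R f^\top(H_k+\lambda M)^{-1}f\,d\lambda .
\]
One step can change $G_k$ by a relative amount of order $\delta$, which is too much to sum directly. As in the method of averaging, we cancel the leading change by adding a small corrector.

\begin{lemma}[Slow elongation]\label{lem:G}
There is an absolute constant $C_0$ such that, for all $k$,
\[
 (f^\top c_k)^2\le G_k\beta^k\sqrt{\phi_k},\qquad
 G_k\le3G_0\,e^{2C_0\vartheta\delta k}(\phi_k/\phi_0)^{C_0\vartheta}.
\]
\end{lemma}
\begin{proof}
Assume $f\ne0$. We omit the index $k$ and mark index $k+1$ by a plus sign. All implied constants are absolute.

Let $\mathcal R(\lambda)=(H+\lambda M)^{-1}$, so that $\mathcal R(\lambda)^\top=\mathcal R(-\lambda)$. The integrand of $G$ is $W=f^\top\mathcal Rf=\|\mathcal R^\top f\|_H^2$, which is positive, even and integrable. For a vector $z$, set $F_z(\lambda)=f^\top\mathcal RHz=f^\top(I+\lambda S)^{-1}z$. The operators $(I+\lambda S)^{-1}$ and $\lambda S(I+\lambda S)^{-1}$ have $H$-norm at most $1$. Hence
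\begin{equation}\label{eq:pointwise}
 |F_z|\le\sqrt W\,\|z\|_H,\qquad |F_z'|\le\sqrt W\,\|Sz\|_H .
\end{equation}
Put $X=F_c$ and $Y=F_{Sc}=f^\top\mathcal Rg$, so that $X=f^\top c-\lambda Y$. Then $X(0)^2\le\int|XX'|\le G\beta^k\sqrt\phi$. This is the first claim.

\medskip\noindent\textbf{The corrector.}
For rational functions that have no real poles and vanish at infinity, let
\[
 \mathcal B(F,\tilde F)=\int_\R F(-\lambda)\tilde F'(\lambda)\,d\lambda .
\]
Integration by parts shows that $\mathcal B$ is symmetric. Define
\[
 \mathcal V=G+\varkappa\,\mathcal B(X,X),\qquad
 \varkappa=\frac\delta{\phi\nu}=\frac{\vartheta}{\beta^k\sqrt{(1+\delta)\phi}} .
\]
By~\eqref{eq:pointwise}, $|\mathcal V-G|\le\vartheta G$.

\medskip\noindent\textbf{Changing the metric.}
Let $\hat X,\hat Y$ be formed from the new matrix $H^+$ and the old center $c$. Put $\pi(\lambda)=(\delta/\phi)g^\top\mathcal Rg$, an even function with values in $[0,\delta]$. The Sherman--Morrison formula gives
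\[
 \hat Y=\frac Y{1+\pi},\qquad
 W^+=W-\frac\delta\phi\,\frac{Y(\lambda)Y(-\lambda)}{1+\pi}.
\]
Since $Y^2\le W\phi$, we have $|W^+-W|\le\delta W$ and
\begin{equation}\label{eq:dG}
 G^+=G-\frac\delta\phi\,\mathcal I+\cO(\delta^2)G,\qquad
 \mathcal I=\int_\R\hat Y(\lambda)\hat Y(-\lambda)\,d\lambda .
\end{equation}
Next, $\hat X-X=\lambda\pi\hat Y$, and
\[
 |\lambda g^\top\mathcal Rg|=|\langle Sc,\lambda S(I+\lambda S)^{-1}c\rangle_H|\le\beta^k\sqrt\phi .
\]
Thus $|\hat X-X|\le\delta\beta^k\sqrt W$. Both $|X'|$ and $|\hat X'|$ are at most $\sqrt{W\phi}$, so
\begin{equation}\label{eq:dB1}
 \varkappa|\mathcal B(\hat X,\hat X)-\mathcal B(X,X)|
 =\varkappa|\mathcal B(\hat X-X,\hat X+X)|\le2\vartheta\delta G .
\end{equation}

\medskip\noindent\textbf{Moving the center.}
We have $X^+=\hat X-\nu\hat Y$ and $\hat X'=-\hat Y-\lambda\hat Y'$. Integration by parts gives $\int\lambda\hat Y'(\lambda)\hat Y(-\lambda)\,d\lambda=-\mathcal I/2$. Hence $\mathcal B(\hat Y,\hat X)=-\mathcal I/2$, and
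\begin{equation}\label{eq:dB2}
 \varkappa\,\mathcal B(X^+,X^+)=\varkappa\,\mathcal B(\hat X,\hat X)+\frac\delta\phi\,\mathcal I+\varkappa\nu^2\mathcal B(\hat Y,\hat Y).
\end{equation}
By~\eqref{eq:u} and by~\eqref{eq:pointwise} for $H^+$, the last term has modulus at most $\delta\sqrt u\,G\le\vartheta(\delta+u)G$.

\medskip\noindent\textbf{Summation.}
The terms containing $\mathcal I$ in~\eqref{eq:dG} and~\eqref{eq:dB2} cancel. Also
\[
 \varkappa/\varkappa^+=\beta\sqrt{(1+u)/(1+\delta)}=1+\cO(\delta+u).
\]
Together with~\eqref{eq:dB1}, this gives $\mathcal V^+=\mathcal V+\cO(\vartheta(\delta+u))G$. We use this estimate when $u\le1$. When $u>1$ we use $\mathcal V^+/\mathcal V\le(1+\delta)(1+\vartheta)/(1-\vartheta)$. In both cases,
\[
 \ln(\mathcal V^+/\mathcal V)\le C_0\vartheta\bigl(\delta+\ln(1+u)\bigr).
\]
By~\eqref{eq:u}, $\sum_{j<k}\ln(1+u_j)\le\ln(\phi_k/\phi_0)+\delta k$. Summing and using $G/2\le\mathcal V\le3G/2$ proves the second claim.
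\end{proof}

\begin{theorem}[Last-iterate convergence on bilinear systems]\label{th:skew}
There is an absolute constant $c_*>0$ with the following property. Let $n\ge2$, let $T(z)=Mz+b$ with $M^\top=-M$, and let $E_0$ contain a zero of $T$. Under the admissible rule~\eqref{eq:short}, either $T(c_0)=0$ or the centers converge to a zero $z^*$ with
\[
 \limsup_{k\to\infty}\frac1k\ln\|c_k-z^*\|\le-\frac{c_*}{4n^4}.
\]
\end{theorem}
\begin{proof}
We have $\sqrt{\phi_k}\le\beta^k\|S_k\|$, which tends to zero by Lemma~\ref{lem:freq}. Lemmas~\ref{lem:freq} and~\ref{lem:G} then give
\[
 (f^\top c_k)^2\le e^{\cO(\sqrt k)}e^{2C_0\vartheta\delta k}\beta^{3k}(1+\delta)^{-k/n}.
\]
Choose $c_*$ so that $C_0\vartheta\le1/(16n)$ and $\ln(1+\delta)\ge13\delta/16$. Since $\ln\beta\le\delta/(16n)$, the exponent per step is at most $(2+3-13)\delta/(16n)=-\delta/(2n)$. Let $f$ range over a basis and take square roots.
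\end{proof}

\section{Conclusions}\label{sec:concl}

No deterministic affine-equivariant ellipsoid update solves all monotone Lipschitz equations through its centers. The obstruction already appears in a scaled $\ell_1$ proximal step. In the plane, an arbitrarily small random perturbation of the classical update removes it, so the localization phase of DBS then needs no fallback. On bilinear systems a deterministic short-step update converges in every dimension. By Theorem~\ref{th:fail}, that result does not extend to piecewise affine maps.

Three questions remain. First, the constant $C(\gamma)$ produced by Lemma~\ref{lem:window} is very large, so Theorem~\ref{th:plane} gives an order of convergence and no practical iteration count. Second, we do not know whether a small perturbation suffices for $n\ge3$. Third, Theorem~\ref{th:skew} needs $\vartheta=\cO(1/n)$, whereas the corresponding quantity for the minimum-volume rule is about $2$. We have proved convergence of that rule on bilinear systems only in the plane.

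\end{document}
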